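# Linear-Time Representative Subset Selection From Data Streams Using Only Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a representative subset from a data stream is commonly modelled as maximizing a monotone submodular function under a knapsack constraint. Recent single-pass algorithms solve this problem with a constant number of queries per element and no assumption on the costs. However, they need numerical utilities, which are unavailable when one can only judge which of two summaries is better. In this paper, we show that such comparisons suffice. We give a deterministic single-pass algorithm with a constant approximation ratio for arbitrary costs. It uses $O(n)$ comparisons and $O(k)$ space, where $n$ is the stream length and $k$ is the largest size of a feasible set. We obtain the ratio $1/4-\epsilon$ for equal costs, $1/8-\epsilon$ for costs that are small relative to the budget, and $1/500$ with no assumption.

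**CCS Concepts:** Theory of computation → Streaming algorithms; Approximation algorithms analysis.

**Keywords:** streaming algorithm, submodular maximization, knapsack constraint, comparison oracle

## 1 Introduction

Summarization, recommendation and seed selection all ask for a small subset that represents a large dataset. A standard formulation is monotone submodular maximization subject to a knapsack constraint (the **SMKC** problem). For large inputs, one wants a single pass, little memory and few evaluations of the objective.

These goals can now be met together. The OneStream algorithm of [1] achieves the ratio $1/8-\epsilon$ with $O(n)$ value queries, without normalizing the costs and without any dependence on the size of the budget $B$. Hajiaghayi, Mittal and Monemizadeh [7] have since reached the optimal ratio $1/2-\epsilon$ with $O_\epsilon(n)$ value queries.

These algorithms assume nothing about the scale of the costs, but they still need a numerical scale for the utility. OneStream accepts an element $e$ when $f(e\mid S)/c(e)\ge f(S)/B$. A user who only states preferences cannot answer this test. For example, the functions $|S|$ and $\min\{|S|,1\}+\eta|S|$ order all sets identically, yet for small $\eta>0$ the test treats them very differently. The same obstacle appears when only an unknown increasing transformation of $f$ is observed. We therefore ask:

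- Can a single-pass algorithm with small memory guarantee a constant ratio for the SMKC problem when it can only compare two sets?
- If so, can it keep linear query complexity, with no assumption on the costs?

### 1.1 Our Contributions

We answer both questions positively, with deterministic algorithms.

- For equal costs, PairStream achieves the ratio $1/4-\epsilon$ with $O(n/\epsilon^2)$ comparisons while storing $k+1$ elements (Theorem 4.2).
- For costs of at most $\mathrm{poly}(\epsilon)\cdot B$, however widely spread, RulerStream achieves the ratio $1/8-\epsilon$ with $O_\epsilon(n)$ comparisons and $O_\epsilon(k)$ space (Theorem 5.6).
- Together they give the ratio $1/500$ for arbitrary costs, with $O(n)$ comparisons and $O(k)$ space (Theorem 5.7). Neither $n$ nor $k$ needs to be known.

To our knowledge, these are the first constant-ratio streaming algorithms for adversarial order that use only comparisons, even for equal costs. We know of no earlier constant-ratio algorithm for the SMKC problem with $O(n)$ comparisons, even offline.

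**Table 1: Single-pass algorithms with $O_\epsilon(n)$ queries and $O_\epsilon(k)$ space.**

| Oracle | Reference | Costs | Ratio |
|---|---|---|---|
| value | [4] | equal | $1/4$ |
| value | [1] | arbitrary | $1/8-\epsilon$ |
| value | [7] | arbitrary | $1/2-\epsilon$ |
| comparison | Theorem 4.2 | equal | $1/4-\epsilon$ |
| comparison | Theorem 5.6 | small | $1/8-\epsilon$ |
| comparison | Theorem 5.7 | arbitrary | $1/500$ |

### 1.2 Challenges and Techniques

Accepting every improving swap is unsafe. Tiny improvements can replace the whole solution many times, discarding the elements that justified earlier rejections. Value-based algorithms prevent this by demanding a numerical margin. We obtain a margin from one comparison: a newcomer must be able to replace *two* stored elements, and then it replaces only one.

Unequal costs are harder, because a cheap element cannot fairly be tested against expensive ones. One can collect cheap elements into bundles and test the bundles. Doing this recursively loses a constant factor at each level, and the number of levels is unbounded.

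RulerStream avoids this accumulation by measuring. It keeps some material at every cost scale and forms unions whose utilities mark out an interval ever more finely. It then counts how many times a bundle can be laid along these marks before reaching the end. Only the final count matters, so the intermediate scales add no error. If the material at some scale is too weak to refine the marks, it is cheap to evict, and we start a new exchange problem at that scale with no increase in the threshold.

We give the intuition for each lemma in the main text and its proof in Appendix A.

## 2 Related Work

### 2.1 Linear-Time Algorithms with Value Queries

Chakrabarti and Kale [4] and Buchbinder, Feldman and Schwartz [3] obtain the ratio $1/4$ for cardinality constraints by exchanges with a numerical margin. We follow their method of charging evictions to gains. Thresholds proportional to the current utility are used by Kuhnle [9], Li et al. [10] and OneStream [1]. No single-pass algorithm with small memory beats $1/2$ [6]. A constant ratio needs $\Omega(n)$ value queries for constant $k$ [9, 10], and [12] extends this to larger $k$ up to logarithmic factors. These bounds also apply to comparisons, each of which can be simulated by two value queries.

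### 2.2 Optimization with Comparisons

Comparison oracles have been studied for learning set functions [2] and for linear objectives [5]. Under a cardinality constraint, offline greedy and stochastic greedy [11] use only comparisons. The closest work is [13]. It observes that density greedy for knapsacks cannot generally be run with comparisons, and develops a randomized polynomial-time comparison method for the offline setting. Measuring a difference by repeated translation is the classical idea of a *standard sequence* in measurement theory [8]. Our difficulty is that a bundle's marginal gain changes with the set to which it is added.

## 3 Problem Statement

The elements of a ground set $\mathcal N$ of size $n$ arrive in arbitrary order, each with a cost $c(e)\in[0,B]$. We scale the costs so that $B=1$. The function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular. The goal is to maximize $f(S)$ subject to $c(S)\le1$, and $O$ denotes an optimal solution.

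The only access to $f$ is an oracle that tells whether $f(S)\ge f(T)$ for two sets of stored elements. As in [1], queried sets may be infeasible and time is measured in oracle queries. Space counts stored elements and words.

We write $+$ and $-$ for union and difference, and set
$$f(X\mid S)=f(S+X)-f(S),\qquad \mathrm{loss}_U(R)=f(U)-f(U-R).$$
Stored copies of an element are treated as distinct elements, each with its own cost, and $f$ ignores repetitions. This preserves monotonicity and submodularity. Submodularity gives two facts.

- **(F1)** For disjoint $R_1,\dots,R_q\subseteq U$, we have $\sum_i\mathrm{loss}_U(R_i)\le\mathrm{loss}_U(\bigcup_iR_i)\le f(U)$.
- **(F2)** If $R'\subseteq R\subseteq U$ and $U'\supseteq(U-R)+R'$, then $\mathrm{loss}_{U'}(R')\le\mathrm{loss}_U(R)$.

The next two lemmas let us pay for evictions without knowing any utility.

**Lemma 3.1.** *Let $R_1,\dots,R_q\subseteq T$ be disjoint, and let $X$ be disjoint from $T$ with $f(T-\bigcup_iR_i+X)\ge f(T)$. Let $R_i$ have the least loss $\lambda$ in $T+X$. Then $f(T+X-R_i)-f(T)\ge(q-1)\lambda$.*

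**Lemma 3.2.** *Let $U$ start empty and change by insertions and evictions, and let $\Lambda$ be the total loss of the evictions. Suppose every element $e$ is either inserted, or rejected when the current set is $U_e$. Then at the end, for every set $S$,*
$$f(S)\le f(U)+\Lambda+\sum_{e\in S\text{ rejected}}f(e\mid U_e).$$

## 4 The Streaming Algorithm for Equal Costs

### 4.1 Algorithm Design

To *test* an arrival $e$ against a pair $R\subseteq U$, we check whether $f(U-R+e)\ge f(U)$. If so, we insert $e$ and evict the member of $R$ with the smaller loss in $U+e$. Otherwise we reject $e$, and then
$$f(e\mid U)\le f(e\mid U-R)<\mathrm{loss}_U(R).\tag{1}$$

We thus need a steady supply of pairs with small loss. By (F2), a block with small loss keeps that property while all evictions come from inside it. One search can therefore serve many arrivals.

Fix an integer $M\ge5$. Put $\kappa=1/(1-4/M)$, $d_0=2$ and $d_i=M2^id_{i-1}$. All losses in Algorithm 1 refer to the current set $U$.

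```
Algorithm 1: PairStream(k, M), for k ≥ 2
1  U ← the first k elements
2  while elements remain do Round(U)
3  return U

Round(R), where R ⊆ U and m = |R| ≥ 2
4  if m < 2M then
5      u ← an element of R with least loss in U
6      v ← an element of R − u with least loss in U − u
7      test the next arrival against {u, v}
8  else
9      I ← the largest index with M·d_I ≤ m
10     form ⌊m/d_I⌋ disjoint blocks of size d_I in R
11     Serve(a block with least loss, I)

Serve(R, i)
12 if i = 0 then test the next arrival against R
13 else split R into M·2^i blocks of size d_(i−1), and do four times:
14     Serve(an unused block with least loss, i − 1)
```

A round stops early if the arrivals run out. For $k=1$ we keep the best singleton.

### 4.2 Theoretical Analysis

Each level of the recursion uses only a small fraction of its blocks, and these fractions have a small sum. Hence every pair has nearly the average loss or less.

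**Lemma 4.1.** *A full call of Round$(R)$ handles $\tau\le\max\{1,m/M\}$ arrivals with $O(M^2\tau)$ comparisons and evicts only elements of $R$. Each pair, when tested, has loss at most $2\kappa L/m$, where $L$ is the loss of $R$ at the start of the call.*

**Theorem 4.2.** *PairStream makes $O(M^2n)$ comparisons, stores at most $k+1$ elements, and returns a set $U$ of size at most $k$ such that every set $S$ satisfies*
$$f(S)\le\big(2+2\kappa|S|/k\big)f(U).$$
*For equal costs, $M=\lceil4/\epsilon\rceil+4$ gives the ratio $1/4-\epsilon$.*

*Proof.* The case $k=1$ follows from submodularity. For $k\ge2$, Lemma 3.1 shows that each exchange raises $f(U)$ by at least its loss. So $f(U)$ never decreases, and $\Lambda\le f(U)$ at the end. By (1) and Lemma 4.1, each rejected element has marginal gain at most $2\kappa f(U)/k$. Lemma 3.2 gives the inequality, and Lemma 4.1 bounds the comparisons. ∎

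## 5 The Streaming Algorithm for Arbitrary Costs

Fix a power of two $t\ge16$, and put
$$\epsilon=1/t,\qquad\delta=\epsilon^{16},\qquad a_h=\epsilon^{3\cdot4^h}\quad(h\ge0).$$
Thus $a_{h+1}=a_h^4$. We first assume that all costs are at most $\delta$. Theorem 5.7 removes this assumption.

### 5.1 Algorithm Design

**Stores.** Level $h$ has a *store* $W_h$ consisting of $m_h$ *groups* of $q_h$ *slots*, where
$$q_0=2,\quad m_0=\frac{1-12\epsilon}{2a_0},\qquad q_h=t2^h,\quad m_h=\frac1{t^24^ha_h}\quad(h\ge1).$$
A slot holds a set of elements and is initially empty. For $h\ge1$, each slot is cut into $7t^3$ *ticks* of cost at most $\epsilon^3a_h$, some possibly empty. Lemma 5.1 shows that this can be done.

**Tasks.** A level may have an open *task*, which builds a set $Q_h$ to replace one slot. If it has none, $Q_h=\emptyset$. Define
$$T_h=W_0+Q_0+\dots+W_{h-1}+Q_{h-1}+W_h.$$
To *open* task $h$, choose a group $R_h$ of $W_h$ with least loss in $T_h$. Set its scale $\beta_h=a_h$, its counter $z_h=0$ and its reserve $C_h=\emptyset$. The task aims to close the *gap*
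$$f(T_h)-f(T_h-R_h+Q_h).$$
Its *rate* is $\theta_h=\mathrm{loss}_{T_h}(R_h)/a_h$, a number used only in the analysis. Task 0 is always open.

**Trays.** Class $j\ge0$ consists of the costs in $(c_j/(1+\epsilon),c_j]$, where $c_j=\delta(1+\epsilon)^{-j}$. Its level $g$ is the largest $g\ge1$ with $c_j\le a_g^8$, or $1$ if there is none. The class has a *tray* $X_j$ with room for $\nu_j=t\lfloor a_g/(tc_j)\rfloor$ elements, so a tray costs at most $a_g$. Its arrivals are processed in batches of size $\epsilon\nu_j$.

Let $U$ be the union of all stores, all sets $Q_h$ and all trays. Levels and trays are allocated when first used.

```
Algorithm 2: RulerStream(t)
1  for each arriving element do
2      put it in a buffer
3      if the buffer costs at most ε then continue
4      move its most expensive element to the batch of that element's class j
5      if that batch is not full then continue
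6      if X_j is full then Offer(X_j, level of j)      // empties X_j if taken
7      if X_j is not full then move the batch into X_j
8      else call the present elements of X_j old, and empty the batch by calls
           Round(R) on U with M = t, each R consisting of (1−ε)ν_j old elements
9  insert the buffer and all waiting batches into U;  return U
```

Algorithm 3 decides whether to take a full tray. We call the sets in its family $\mathcal Z$ *marks*. A *step* is a pair $(Z,Z')$ of marks that differ only by increasing $i$ by one in Line 11. It *covers* the interval $[f(Z),f(Z'))$. Whether the steps cover an interval depends only on the order of the endpoints, so comparisons decide it.

```
Algorithm 3: Offer(X, g)
1  ℓ ← the largest level ≤ g with an open task
2  P ← T_ℓ − R_ℓ + Q_ℓ;   h0 ← the least h > ℓ with a_h ≤ β_ℓ
3  if g < h0 then
4      if f(P + X) < f(T_ℓ) then return refused
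5      Absorb(X);  Complete;  return taken
6  H ← ∅;  Y ← T_ℓ;  𝒵 ← {P}
7  for h = h0, …, g do
8      r ← ⌈β_ℓ/a_h⌉;   G ← t ticks of W_h chosen greedily on top of P + H
9      if f(P + H + G) ≥ f(Y) then { Advance(G + X, H, r);  return taken }
10     H ← H + G;   let V_1, …, V_p be the other ticks of W_h
11     𝒵 ← { Z + G + V_1 + … + V_i : Z ∈ 𝒵, 0 ≤ i ≤ p }
12     if the steps do not cover [f(P + H), f(T_ℓ)) then { open task h;  go to 1 }
13     Y ← a best set among P + H + V_1, …, P + H + V_p
14 K ← P + H
15 repeat at most r times, while f(K) < f(T_ℓ):
16     find a step (Z, Z′) covering f(K);   K ← Z′ + X
17 if f(K) < f(T_ℓ) then return refused
18 Advance(G + X, H, r);  return taken
```

The three operations act on task $\ell$. Ticks are copied when used in them, whereas the tray's contents are moved.

- **Absorb$(S)$** adds $S$ to $Q_\ell$. It closes every task $h>\ell$, moving $Q_h$ into $Q_\ell$.
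- **Complete** evicts the slot of $R_\ell$ with least loss in $T_\ell+Q_\ell$ and moves $Q_\ell$ into that slot. It closes task $\ell$, and reopens it if $\ell=0$.
- **Advance$(S,H,r)$** does the following.
  1. Replace $C_\ell$ by $H$ if $f(P+H)>f(P+C_\ell)$.
  2. Call Absorb$(S)$ and add $1/r$ to $z_\ell$.
  3. If $z_\ell\ge\epsilon(1+\epsilon)$, end the current *phase*: move $C_\ell$ into $Q_\ell$, reset $z_\ell=0$, and divide $\beta_\ell$ by $1+\epsilon$.
  4. If the gap is at most zero, call Complete.

Closing a task discards its reserve. Any change at a level closes all tasks at higher-numbered levels, so $T_h$ stays fixed while task $h$ is open.

### 5.2 Theoretical Analysis

A phase spends about $\epsilon\beta_\ell$, and $\beta_\ell$ decreases geometrically. So a task spends about $a_\ell$, however long it lasts.

**Lemma 5.1.** *Between offers, $c(Q_h)\le(1+5\epsilon)a_h$ and $c(C_h)\le a_h$. A slot costs at most $(1+6\epsilon)a_0$ at level 0 and at most $3a_h$ at level $h\ge1$, where it can be cut into ticks as required. The output is feasible.*

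Each call of Advance closes about a $1/r$ fraction of the gap that remains after adding $H$. If $H$ itself closes much of the gap, the reserve preserves that progress.

**Lemma 5.2.** *Between offers, the gap of every open task $\ell$ is at most $\theta_\ell\beta_\ell$.*

The next lemma removes the dependence on the number of levels. If level $h$ cannot fill the spaces between the previous marks, its store has very small loss per unit of capacity.

**Lemma 5.3.** *If Line 12 opens task $h$ while task $\ell$ handles an offer, then $\theta_h\le\theta_\ell$.*

A refused tray therefore has low cost-effectiveness, whichever task refuses it.

**Lemma 5.4.** *Let $F$ be the utility of the output and $\theta=2F/(1-12\epsilon)$. Whenever Offer$(X,g)$ refuses, $\mathrm{loss}_U(X)\le\theta a_g$.*

One gain can pay for evictions at many levels. The growth of $q_h$ keeps their total bounded.

**Lemma 5.5.** *The total loss $\Lambda$ of all evictions from $U$ satisfies $F+\Lambda\le4F/(1-\epsilon)$.*

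**Theorem 5.6.** *If all costs are at most $\delta$, RulerStream makes one pass, uses $O_\epsilon(n)$ comparisons and $O_\epsilon(k)$ space, and returns a feasible set whose utility $F$ satisfies*
$$f(O)\le\left(\frac4{1-\epsilon}+\frac4{(1-7\epsilon)(1-12\epsilon)}\right)F=(8+O(\epsilon))F.$$

*Proof.* An element $e$ of class $j$ and level $g$ is rejected only in Line 8 of Algorithm 2, immediately after its tray is refused. Each arrival evicts at most one old element, so enough old elements remain for every round. By Lemma 5.4 and (F2), their loss stays at most $\theta a_g$. Also $a_g/c_j\ge t^4$, so $\nu_j\ge(1-\epsilon)a_g/c_j$. By (1) and Lemma 4.1,
$$f(e\mid U_e)\le\frac{2\theta a_g}{(1-4\epsilon)(1-\epsilon)\nu_j}\le\frac{2(1+\epsilon)\theta\,c(e)}{(1-4\epsilon)(1-\epsilon)^2}\le\frac{2\theta\,c(e)}{1-7\epsilon}.$$
Summing over $O$ and applying Lemmas 3.2 and 5.5 gives the ratio. Lemma 5.1 gives feasibility.

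Level $i\ge1$ has fewer than $a_i^{-2}$ ticks. So the number of marks, and of steps, at level $h$ is at most
$$\prod_{i=1}^ha_i^{-2}\le a_h^{-3}.\tag{2}$$
An offer at level $g$ examines each level at most once. Choosing $G$ and sorting the marks take $O(a_g^{-6})$ comparisons per level, which also bounds all the remaining work. An offer thus takes $O(a_g^{-7})$ comparisons. This is $O_\epsilon(1)$ for $g=1$. For $g\ge2$ we charge it to the batch, which has at least $\epsilon a_g^{-7}/2$ elements. By Lemma 4.1, the rounds take $O(t^2)$ comparisons per batch element.

The buffer holds at most $k+1$ elements, so every element leaving it in Line 4 costs more than $\epsilon/(k+1)$. All stored copies together cost $O(1)$, as shown in A.4, so there are $O(k/\epsilon)$ of them. The slots, ticks and marks up to level $g$ need $O(ga_g^{-3})$ words when each mark is stored by its indices. For $g\ge2$ this is $O(k)$, since a full tray of level $g$ is a feasible set with at least $a_g^{-7}/2$ elements. ∎

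**Theorem 5.7.** *For arbitrary nonnegative costs, the SMKC problem has a deterministic single-pass algorithm with approximation ratio $1/500$ that uses $O(n)$ comparisons and $O(k)$ space.*

*Proof.* Take $t=16$, so that $\delta=2^{-64}$. Send the elements of cost at most $\delta$ to RulerStream. The factor in Theorem 5.6 is then less than $33$.

For $i=0,\dots,63$, send the elements with costs in $(2^{-i-1},2^{-i}]$ to PairStream$(2^i,20)$, whose output is feasible. The set $O$ has fewer than $2^{i+1}$ such elements. By Theorem 4.2 with $\kappa=5/4$, their utility is at most seven times that of the output.

Return the best of the 65 outputs. By subadditivity, $f(O)$ is at most $33+64\cdot7<500$ times its utility. Each element goes to one algorithm, and each algorithm uses $O(k)$ space. ∎

## 6 Conclusion

Numerical utilities are not needed for a constant-factor approximation of the SMKC problem in one pass, with linear query complexity and $O(k)$ space. Our results are theoretical: we report no experiments, and the constants in RulerStream's complexity bounds are very large. We have not determined the best ratio. In particular, it remains open whether comparisons can attain the ratio $1/2-\epsilon$ that values allow.

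## References

[1] Anonymous. Linear-Time Algorithms for Representative Subset Selection From Data Streams. Manuscript for WWW 2025.

[2] M.-F. Balcan, E. Vitercik and C. White. Learning combinatorial functions from pairwise comparisons. COLT 2016.

[3] N. Buchbinder, M. Feldman and R. Schwartz. Online submodular maximization with preemption. SODA 2015.

[4] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming* 154, 2015.

[5] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. Preprint, 2025.

[6] M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

[7] M. Hajiaghayi, D. Mittal and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

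[8] D. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement, Volume I*. Academic Press, 1971.

[9] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS 2021.

[10] W. Li, M. Feldman, E. Kazemi and A. Karbasi. Submodular maximization in clean linear time. NeurIPS 2022.

[11] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. AAAI 2015.

[12] B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. ICML 2025.

[13] Submodular Maximization with Comparison Oracle: Continuous Greedy without Values. arXiv:2612.48037.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

By (F1) and the hypothesis,
$$q\lambda\le f(T+X)-f\Big(T+X-\bigcup_jR_j\Big)\le f(T+X)-f(T).$$
Subtract $\lambda=f(T+X)-f(T+X-R_i)$ from both sides. ∎

### A.2 Proof of Lemma 3.2

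Let $A\supseteq U$ contain everything inserted so far. By submodularity, an insertion does not increase $f(A)-f(U)$. An eviction increases it by its loss. Thus $f(A)\le f(U)+\Lambda$. Finally, $f(S)\le f(A)+\sum_{e\in S-A}f(e\mid A)$, and $U_e\subseteq A$ for every rejected $e$. ∎

### A.3 Proof of Lemma 4.1

Suppose $m<2M$. By (F1), $u$ has loss $x\le L/m$, and $v$ has loss at most $(L-x)/(m-1)$ in $U-u$. The sum is at most $2L/m$. The call handles one arrival with $O(M)$ comparisons.

Now suppose $m\ge2M$. There are at least $(1-1/M)m/d_I$ blocks in Line 10 of Algorithm 1. So the chosen block has loss at most $Ld_I/((1-1/M)m)$.

During Serve$(R',i)$, all evictions come from used blocks of $R'$. By (F2), the unused blocks together have loss at most the initial loss of $R'$. At each choice there are at least $M2^i-3$ of them. Applying (F1) at every level, each tested pair has loss at most
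$$\frac{Ld_I}{(1-1/M)m}\prod_{i=1}^I\frac1{M2^i-3}\le\frac{2L}{(1-1/M)(1-3/M)m}\le\frac{2\kappa L}m.$$

The call handles $\tau=4^I\le d_I\le m/M$ arrivals. By maximality of $I$, the first choice is among fewer than $M^22^{I+1}$ blocks. The recursion makes at most $4^I\big(2+\sum_{i\ge1}4M2^i/4^i\big)=O(M\tau)$ comparisons. ∎

### A.4 Proof of Lemma 5.1

From here on, line numbers refer to Algorithm 3. We use induction over the offers.

Consider a phase of task $\ell$ with scale $\beta$, and put $\alpha=\min\{\beta,a_{\ell+1}\}$. Every level $h\ge h_0$ has $a_h\le\alpha$. Its set $G$ costs at most $\epsilon^2a_h$, so $H$ and the reserve each cost at most $\alpha$.

By the choice of $\ell$, every task closed by Absorb has level greater than $g$. Their sets cost at most $\sum_{i>g}2a_i\le\epsilon^2a_g$ in total. Since $ra_h\le\beta+a_h$, a call of Advance at level $h$ absorbs cost at most
$$\epsilon^2a_h+a_g+\epsilon^2a_g\le(1+\epsilon)a_h\le(1+\epsilon)(\beta+\alpha)/r.$$
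Before the last call of the phase, the values $1/r$ sum to less than $\epsilon(1+\epsilon)$. The last call absorbs at most $2\alpha$. Including the reserve, the phase adds cost at most $\epsilon(1+\epsilon)^2\beta+4\alpha$.

The scales are $\beta=a_\ell(1+\epsilon)^{-i}$ for $i\ge0$. Summing over the phases gives $\sum\beta\le(1+\epsilon)a_\ell/\epsilon$ and
$$\sum\alpha\le\sum\sqrt{\beta a_{\ell+1}}\le4t\,a_\ell^{5/2}\le\epsilon a_\ell/4.$$
So all phases together add at most $((1+\epsilon)^3+\epsilon)a_\ell\le(1+5\epsilon)a_\ell$. Line 5 adds at most $(1+\epsilon)a_g$, with $g\ge\max\{\ell,1\}$, and ends the task. This proves the bounds on $Q_\ell$, $C_\ell$ and the slots.

Every element of $W_h$ originates in a tray of level at least $h$. For $h\ge1$ it therefore costs at most $\epsilon^3a_h/2$. Filling ticks consecutively cuts a slot into at most $6t^3+1$ ticks.

It remains to add up the costs, counting all copies.

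- The store $W_0$ costs at most $(1-12\epsilon)(1+6\epsilon)\le1-6\epsilon$.
- The other stores cost at most $\sum_{h\ge1}3a_hq_hm_h=3\epsilon$.
- The sets $Q_h$ together cost at most $\epsilon$, and so does the buffer.
- A class of level $g$ has $c_j>a_g^{32}$, so there are at most $65t\ln(1/a_g)$ such classes. The trays and batches thus cost at most $\sum_{g\ge1}130t\,a_g\ln(1/a_g)\le\epsilon$.

The total is at most $1$. The reserves, which are not output, cost at most $\epsilon$ more. ∎

### A.5 Proof of Lemma 5.2

We first record the properties of the marks. Let $H_h$ and $Y_h$ be the values of $H$ and $Y$ after iteration $h$ finishes Line 13. Put
$$\mu_h=f(Y_h)-f(P+H_h),\qquad\Delta_h=f(T_\ell)-f(P+H_h).$$
Index the initial values in Line 6 by $h_0-1$, so that $\mu_{h_0-1}=\Delta_{h_0-1}$ is the gap.

Every mark of level $h$ contains $P+H_h$. By submodularity, every step of level $h$ has length at most $\mu_h$. Each of the $t$ greedy ticks in $G$ gains at least $\mu_h$. Since the test in Line 9 failed,
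$$t\mu_h\le f(G\mid P+H_{h-1})<\mu_{h-1}.\tag{3}$$

We claim that every call Advance$(S,H,r)$ satisfies
$$f(S\mid P)\ge\frac{f(T_\ell)-f(P+H)}{(1+\epsilon)r}.\tag{4}$$

For a call in Line 9, we have $f(S\mid P)\ge f(G\mid P+H_{h-1})\ge\mu_{h-1}$. If $h=h_0$, this is the entire gap. If $h>h_0$, the steps of level $h-1$ passed the test in Line 12. By (2), their number is at most
$$a_{h-1}^{-3}=a_{h-1}/a_h\le\beta_\ell/a_h\le r.$$
Hence $\Delta_{h-1}\le r\mu_{h-1}$, which gives (4).

For a call in Line 18, each execution of Line 16 raises $f(K)$ by at most
$$f(Z'+X)-f(Z)\le\mu_g+f(X\mid P)\le(1+\epsilon)f(G+X\mid P),$$
where we used (3). At most $r$ executions raise $f(K)$ by at least $\Delta_g$, which again gives (4).

We now prove the lemma by induction over the phases. It holds with equality when the task opens, and the gap never increases. Consider a phase with scale $\beta$, and put $x=\theta_\ell\beta/(1+\epsilon)$. We must show that the gap is at most $x$ when the phase ends.

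Suppose some call in the phase has $f(T_\ell)-f(P+H)\le x$. Once that call updates the reserve, $f(T_\ell-R_\ell+Q_\ell+C_\ell)\ge f(T_\ell)-x$. The left side never decreases during the phase. So moving the reserve into $Q_\ell$ leaves a gap of at most $x$.

Otherwise, by (4), each call reduces the gap by at least $x/((1+\epsilon)r)$. The values $1/r$ sum to at least $\epsilon(1+\epsilon)$. So the gap ends at most $\theta_\ell\beta-\epsilon x=x$. ∎

### A.6 Proof of Lemma 5.3

We use the notation of A.5, with $\mu=\mu_{h-1}$ and $\gamma=f(G\mid P+H_{h-1})$. The test in Line 9 failed, so $0\le\gamma<\mu$.

For every $y'\in[f(P+H_{h-1}),f(T_\ell))$, some mark $Z$ of level $h-1$ satisfies $y'-\mu<f(Z)\le y'$. For $h=h_0$, take $Z=P$. Otherwise, take the lower mark of a step covering $y'$.

Let $y$ be a point left uncovered in Line 12, and apply this observation to $y'=y-\gamma$. By submodularity, the resulting mark satisfies
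$$y-2\mu<f(Z)\le f(Z+G)\le f(Z)+\gamma\le y.$$
No step covers $y$, so every mark $Z+G+V_1+\dots+V_i$ has utility at most $y$. Therefore
$$f(V_1+\dots+V_p\mid Z+G)<2\mu.$$

At least $m_h-t\ge m_h/2$ groups of $W_h$ contain no tick of $G$. Their union lies in $V_1+\dots+V_p$ and is disjoint from $Z+G\subseteq T_h$. Its loss in $T_h$ is thus less than $2\mu$. By (F1),
$$\theta_h\le\frac{4\mu}{m_ha_h}=4^{h+1}t^2\mu.$$

The definition of $h_0$ and the bound $\beta_\ell\le a_\ell$ give $\beta_\ell\le a_{h_0-1}$. By (3) and Lemma 5.2, $\mu\le4^{h_0-h}\theta_\ell\,a_{h_0-1}$. Hence
$$\theta_h\le4^{h_0+1}t^2a_{h_0-1}\,\theta_\ell.$$
The coefficient equals $16/t\le1$ for $h_0=1$, and it decreases with $h_0$. ∎

### A.7 Proof of Lemma 5.4

By Lemma 3.1, $f(W_0)$ never decreases, so it is always at most $F$. By (F1), every task at level 0 has rate at most $F/(m_0a_0)=\theta$. By Lemma 5.3, so does every other task.

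Suppose the offer is refused in Line 4. Then $\ell\le g<h_0$, so $\beta_\ell\le a_g$. Since $P\subseteq U-X$, Lemma 5.2 gives
$$\mathrm{loss}_U(X)\le f(X\mid P)<\theta_\ell\beta_\ell\le\theta a_g.$$

Suppose it is refused in Line 17. Every mark is a subset of $U-X$, so each execution of Line 16 raises $f(K)$ by at least $f(X\mid Z')\ge\mathrm{loss}_U(X)$. All $r$ executions together raise it by less than the gap. Hence $\mathrm{loss}_U(X)\le\theta_\ell\beta_\ell/r\le\theta a_g$. ∎

### A.8 Proof of Lemma 5.5

Let $D_h$ be the total loss of the slots evicted at level $h$, each measured in $T_h+Q_h$ at the time. Put $D=\sum_hD_h$, a finite sum.

By Lemma 3.1, a completion at level $h$ with loss $\lambda$ raises $f(T_h)$ by at least $(q_h-1)\lambda$. It leaves $T_i$ unchanged for $i<h$. By submodularity, it lowers $f(U)$, and $f(T_i)$ for $i>h$, by at most $\lambda$. No other operation lowers any $f(T_i)$, because Absorb only moves sets to lower-numbered levels. Consequently,
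$$(q_h-1)D_h\le F+\sum_{i<h}D_i.$$
This gives $D_0\le F$, and $q_hD_h\le F+D$ for $h\ge1$. Since $\sum_{h\ge1}1/q_h=\epsilon$, we get $D\le F+\epsilon(F+D)$, that is,
$$F+D\le\frac{2F}{1-\epsilon}.$$

Let $D'$ be the total loss of the evictions from trays. By Lemma 3.1, each exchange in a tray raises $f(U)$ by at least its loss. Only completions lower $f(U)$, so $D'-D\le F$. Finally,
$$F+\Lambda\le F+D+D'\le2(F+D)\le\frac{4F}{1-\epsilon}.\qquad∎$$
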